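\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\Pp}{\mathscr{P}^+}
\newcommand{\Sp}{\mathbb{P}^+_\Sigma}
\newcommand{\Tm}{\mathbb{T}_\Sigma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Hilbert Space of Stationary Ergodic Processes:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angles between data sources require an inner product on stochastic
processes. Chattopadhyay (2018) proposed one, obtained by averaging
products of log-ratios of next-symbol probabilities along a uniformly
random string, and asserted that it makes the strictly positive stationary
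ergodic processes a Hilbert space. That assertion is false, so it cannot be
proved at full strength: a non-zero process can have norm zero, have
infinite norm, or equal its own negative. We prove a corrected theorem with
the same formula. The closure of the Markov processes within the positive
stationary ergodic ones is a Hilbert space, once processes at distance zero
are identified. The processes of positive synchronizable automata embed in
it with their original operations. The proof identifies the space with an
$L^2$ space, by realizing each square-integrable function of the past as an
ergodic process. A single step is iterated: mix two Markov processes, and
truncate the memory of the mixture.
\end{abstract}

\section{Preliminary Concepts}

\begin{notn}[Processes \& Symbolic Derivatives]
Let $\Sigma=\{0,\dots,m-1\}$ with $m\ge2$, and let $\Pp$ be the set of
strictly positive probability vectors on $\Sigma$. A \emph{process} is a
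shift-invariant Borel probability measure $\mu$ on $\Sigma^{\mathbb N}$.
We write $\mu(x)$ for the probability of starting with the finite word $x$.
Processes carry the metrizable \emph{weak topology}, in which
$\mu_k\to\mu$ means $\mu_k(x)\to\mu(x)$ for all $x$. A process is
\emph{positive} if every $\mu(x)>0$. Its \emph{symbolic derivative} at $x$
is then the vector $\phi^\mu_x\in\Pp$ given by
\[
\phi^\mu_x(\sigma)=\mu(x\sigma)/\mu(x).
\]
The set of positive ergodic processes is denoted by $\Sp$.
\end{notn}

\begin{rem}[The Original Claim \& Earlier Work]
The main result of~\cite{C18}, its lemma ``Complete Inner Product'', says
that all of $\Sp$ is a Hilbert space under the formula recalled in
Definition~\ref{defip}. Section~\ref{secex} refutes this, and
Theorem~\ref{thmmain} is our replacement. Linear and inner product
structures on probabilistic finite state automata appear earlier
in~\cite{WRCP11,WR12,AWR12,WRP13}. In particular, Adenis, Wen and
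Ray~\cite{AWR12} build an inner product space of irreducible synchronizable
automata. We use no result from any of these papers.
\end{rem}

Besides elementary measure theory and finite Markov chains, we need only
Birkhoff's ergodic theorem. The following classical consequence~\cite{P61}
will let us preserve ergodicity in a limit.

\begin{lem}[Ergodicity as Countably Many Open Conditions]\label{lemerg}
There are weakly open sets $\OO_1,\OO_2,\dots$ whose intersection is the
set of ergodic processes.
\end{lem}
\begin{IEEEproof}
Let $a_{x,N}$ be the fraction of the first $N$ positions at which an
occurrence of $x$ starts. Under $\mu$ it converges almost surely and
boundedly to a limit $a_x$, which is the conditional expectation of each
$a_{x,N}$ given the invariant $\sigma$-algebra. Hence
$\inf_N\Var_\mu a_{x,N}=\Var_\mu a_x$. The process is ergodic exactly when
every $a_x$ is almost surely constant. So we may take the open sets
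$\{\mu:\Var_\mu a_{x,N}<1/k\text{ for some }N\}$, indexed by $x$ and $k$.
\end{IEEEproof}

\section{Logarithmic Coordinates on Probability Vectors}

\begin{defn}[Operations \& Logarithmic Inner Product]
For $p,p'\in\Pp$ and $\alpha\in\mathbb R$, the vectors $p\oplus p'$ and
$\alpha\odot p$ are the normalizations of $(p_\sigma p'_\sigma)_\sigma$ and
$(p_\sigma^\alpha)_\sigma$. Put
\[
\ell(p)=\bigl(\ln(p_{\sigma-1}/p_\sigma)\bigr)_{\sigma=1}^{m-1},
\qquad \langle p,p'\rangle=\ell(p)\cdot\ell(p').
\]
\end{defn}

These are the operations and inner product of~\cite{C18}. The operations,
and the use of log-ratios, go back to Aitchison~\cite{A86}. The map
$\ell:\Pp\to\mathbb R^{m-1}$ is a bijection that carries $\oplus$ and
$\odot$ to the usual operations. Below, $+$ always denotes ordinary
addition, and $|\cdot|$ the Euclidean norm.

\begin{lem}[Mixtures \& Cross-entropy]\label{lemvec}
\begin{enumerate}
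\item For $s\in[0,1]$, each coordinate of $\ell((1-s)p+sp')$ lies between
the corresponding coordinates of $\ell(p)$ and $\ell(p')$.
\item Define $j:\mathbb R^{m-1}\to\mathbb R$ by
$j(\ell(p))=-\frac1m\sum_\sigma\ln p_\sigma$. Then $j$ is Lipschitz, and for
$v\ne0$ the map $t\mapsto j(tv)$ is strictly increasing on $[0,\infty)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(1) For positive numbers, $(a+a')/(b+b')$ lies between $a/b$ and $a'/b'$.

(2) Let $v=\ell(p)$ and $c_\sigma=\ln p_\sigma+j(v)$. Then $c$ is the unique
vector with sum zero and $c_{\sigma-1}-c_\sigma=v_\sigma$, so it depends
linearly on $v$. Therefore $j(v)=\ln\sum_\sigma e^{c_\sigma}$ is Lipschitz.
For $v\neq0$ and $t>0$,
\[
\frac{d}{dt}\,e^{j(tv)}=\sum_\sigma c_\sigma e^{tc_\sigma}
=\sum_\sigma c_\sigma\bigl(e^{tc_\sigma}-1\bigr)>0,
\]
which gives the monotonicity.
\end{IEEEproof}

\section{Modeling Processes by Functions of the Past}

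\begin{notn}[Uniform Noise]
Let $P$ be the uniform product measure on $\Omega=\Sigma^{\mathbb Z}$, let
$(T\omega)_i=\omega_{i+1}$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Let
$\LL$ be the Hilbert space of square-integrable $\mathbb R^{m-1}$-valued
functions of the past $(\omega_i)_{i<0}$. The \emph{local} functions, those
depending on finitely many coordinates, are dense in $\LL$. By
Lemma~\ref{lemvec}, the functional $J(f)=\int j(f)\,dP$ is continuous on
$\LL$.
\end{notn}

\subsection{Profiles and Markov Processes}

A positive process $\mu$ gives a sequence $F^\mu=(F^\mu_n)_{n\ge0}$ of local
functions:
\[
F^\mu_n(\omega)=\ell\bigl(\phi^\mu_{\omega_{-n}\cdots\omega_{-1}}\bigr),
\quad\text{so that}\quad
F^\mu_n(T^n\omega)=\ell\bigl(\phi^\mu_{\omega_0\cdots\omega_{n-1}}\bigr).
\]
For any sequence $A=(A_n)_{n\ge0}$ in $\LL$, put
\[
[A]=\esssup_{\omega}\ \limsup_{N\to\infty}
\Bigl(\frac1N\sum_{n<N}|A_n(T^n\omega)|^2\Bigr)^{1/2}.
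\]
This is a seminorm with values in $[0,\infty]$, and it is unaffected by
changing finitely many $A_n$. Regard $f\in\LL$ as a constant sequence.
Birkhoff's theorem, applied to $|f|^2$ and to $\sup_n|A_n|^2$, gives
\begin{equation}\label{eqbirk}
[f]=\|f\|,\qquad [A]\le\bigl\|\sup\nolimits_n|A_n|\bigr\|.
\end{equation}
The second bound is the familiar device from Maker's ergodic
theorem~\cite{M40}.

\begin{defn}[Distance, Tame Processes \& Profiles]
For $\mu,\nu\in\Sp$, let $d(\mu,\nu)=[F^\mu-F^\nu]$. Call $\mu\in\Sp$
\emph{tame} if $[F^\mu-f]=0$ for some $f\in\LL$. By Eq.~\eqref{eqbirk} this
$f$ is unique. We call it the \emph{profile} $f_\mu$, and write $\Tm$ for the
set of tame processes.
\end{defn}

Thus $d$ is the root mean square distance between symbolic derivatives along
a uniformly random string. For tame processes the triangle inequality gives
\begin{equation}\label{eqiso}
d(\mu,\nu)=\|f_\mu-f_\nu\|.
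\end{equation}
We call $\mu$ \emph{Markov}, of order $r\ge1$, if it is positive and
$F^\mu_n=F^\mu_r$ for all $n\ge r$. The next lemma collects standard facts.

\begin{lem}[Markov Processes]\label{lemmarkov}
\begin{enumerate}
\item A Markov process of order $r$ is tame, with profile $F^\mu_r$. Every
local function is the profile of a Markov process.
\item Let $\rho$ be a positive process, not necessarily ergodic, and let
$M\ge1$. There is a Markov process $\rho_M$ with
$F^{\rho_M}_n=F^\rho_{\min(n,M)}$ for all $n$. Moreover $\rho_M\to\rho$
weakly as $M\to\infty$.
\item If $\mu$ is Markov, then
$-\frac1n\ln\mu(\omega_{-n}\cdots\omega_{-1})\to J(f_\mu)$ for $P$-almost
every $\omega$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(1) If $g$ depends on the last $r$ symbols, the next-symbol probabilities
$\ell^{-1}(g)$ define an irreducible chain on $\Sigma^r$. Its unique
stationary version is positive and ergodic, and has $F_n=g$ for $n\ge r$.
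This gives both statements.

(2) Apply (1) to $g=F^\rho_M$. For $y\in\Sigma^{M-1}$, stationarity gives
$\sum_{a\in\Sigma}\rho(ay)\phi^\rho_{ay}(\sigma)=\rho(y\sigma)$. So the
$M$-block law of $\rho$ is the stationary law of the chain. Hence $\rho_M$
and $\rho$ agree on all words of length at most $M+1$.

(3) Up to a bounded error, $-\ln\mu(\omega_{-n}\cdots\omega_{-1})$ equals
$\sum_{i=1}^nu(T^{-i}\omega)$, where
$u(\omega)=-\ln\phi^\mu_{\omega_{-r}\cdots\omega_{-1}}(\omega_0)$. Averaging
first over $\omega_0$ shows that $\int u\,dP=J(f_\mu)$. Now apply Birkhoff's
theorem.
\end{IEEEproof}

\subsection{Realization of Profiles}

The next lemma carries the argument. In a mixture of two processes, short
words are predicted by the component with nearly all of the weight. Long
random words are predicted by the component with the smaller $J$. The latter
is the classical behavior of a posterior under a misspecified
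model~\cite{B66}.

\begin{lem}[Handover]\label{lemhand}
Let $\mu,\nu$ be Markov with $J(f_\nu)<J(f_\mu)$. Let $\OO$ be a weakly open
set containing $\mu$, and let $\eta>0$. Then there is a Markov process
$\mu'\in\OO$ with
\[
\|f_{\mu'}-f_\nu\|<\eta,\qquad
\sup\nolimits_n|F^{\mu'}_n-F^\mu_n|\le\eta+|f_\nu-f_\mu|.
\]
\end{lem}
\begin{IEEEproof}
Let $r$ be an order of both $\mu$ and $\nu$. Put $\rho=(1-t)\mu+t\nu$, with
$t>0$ so small that $\rho\in\OO$ and $|F^\rho_n-F^\mu_n|\le\eta$ for $n<r$.
For every word $x$,
\[
\phi^\rho_x=(1-s_x)\phi^\mu_x+s_x\phi^\nu_x,\qquad
s_x=\frac{t\nu(x)}{(1-t)\mu(x)+t\nu(x)}.
\]
So Lemma~\ref{lemvec}(1) gives $|F^\rho_n-f_\mu|\le|f_\nu-f_\mu|$ for
$n\ge r$. By Lemma~\ref{lemmarkov}(3), $\mu(x)/\nu(x)\to0$ almost surely
along $x=\omega_{-n}\cdots\omega_{-1}$, and so $s_x\to1$. Thus
$F^\rho_n\to f_\nu$ almost surely and boundedly, hence in $\LL$. By
Lemma~\ref{lemmarkov}(2), $\mu'=\rho_M$ has all the required properties once
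$M\ge r$ is large enough.
\end{IEEEproof}

\begin{prop}[Realization]\label{propreal}
Every $f\in\LL$ is the profile of infinitely many tame processes.
\end{prop}
\begin{IEEEproof}
Let $E$ be a finite, possibly empty, set of tame processes with profile $f$.
We construct one outside $E$.

\emph{Targets.} The open set $\{g\in\LL:J(g)>J(f)\}$ has $f$ in its closure.
Indeed, by Lemma~\ref{lemvec}(2), it contains $tf$ for all $t>1$ if $f\ne0$,
and it contains every $g\ne0$ if $f=0$. So it contains local functions
$g_k\to f$. As $J$ is continuous, we may pass to a subsequence with
\begin{equation}\label{eqtarget}
\|g_k-f\|<2^{-k},\qquad J(g_k)>J(g_{k+1})\qquad(k\ge1).
\end{equation}
Let $\nu_k$ be a Markov process with profile $g_k$.

\emph{Iteration.} Let $K_0$ be the complement of $E$. We construct Markov
processes $\mu_k$ and weakly closed sets $K_1\supseteq K_2\supseteq\cdots$
such that $\mu_k$ is interior to $K_{k-1}$ and
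\begin{equation}\label{eqind}
\|f_{\mu_k}-f\|<2^{-k},\qquad J(f_{\mu_k})>J(g_{k+1}).
\end{equation}
Start with $\mu_1=\nu_1$, which lies outside $E$ because $g_1\ne f$. Suppose
$\mu_k$ is given. It is ergodic, so it has a closed neighborhood
$K_k\subseteq K_{k-1}\cap\OO_k$, with $\OO_k$ as in Lemma~\ref{lemerg}.
Obtain $\mu_{k+1}$ by applying Lemma~\ref{lemhand} to $\mu_k$, $\nu_{k+1}$
and the interior of $K_k$. The inequalities~\eqref{eqtarget} at index $k+1$
are strict, so Eq.~\eqref{eqind} holds at index $k+1$ if $\eta\le2^{-k}$ is
small enough. The lemma also shows that
$h_k=\sup_n|F^{\mu_{k+1}}_n-F^{\mu_k}_n|$ satisfies
\[
\|h_k\|\le\eta+\|g_{k+1}-f_{\mu_k}\|\le3\cdot2^{-k}.
\]

\emph{Limit.} The past ends in a given word $x$ of length $n$ with
probability $m^{-n}$. Hence
\[
\bigl|\ell(\phi^{\mu_{k+1}}_x)-\ell(\phi^{\mu_k}_x)\bigr|\le m^{n/2}\|h_k\|,
\]
and $\phi^{\mu_k}_x$ converges in $\Pp$. Since $\mu_k(x)$ is a product of $n$
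entries of such vectors, $\mu(x)=\lim_k\mu_k(x)$ exists and is positive. The
identities $\sum_a\mu_k(xa)=\mu_k(x)=\sum_a\mu_k(ax)$ pass to the limit, so
$\mu$ is a positive process. It belongs to every $K_k$, so it is ergodic and
lies outside $E$. Finally,
$\sup_n|F^\mu_n-F^{\mu_k}_n|\le\sum_{i\ge k}h_i$, and Eq.~\eqref{eqbirk}
gives
\[
[F^\mu-f]\le[F^\mu-F^{\mu_k}]+\|f_{\mu_k}-f\|
\le\sum_{i\ge k}\|h_i\|+2^{-k}\le7\cdot2^{-k}.
\]
As $k$ is arbitrary, $\mu$ is tame with profile $f$.
\end{IEEEproof}

\section{Inner Product of Tame Processes}

\begin{defn}[Inner Product Formula of~\cite{C18}]\label{defip}
Let $U_1,U_2,\dots$ be independent uniform symbols. For $\mu,\nu\in\Sp$ and
a word $y$, put
\begin{equation}\label{eqip}
\langle\mu,\nu\rangle_y=\lim_{N\to\infty}\frac1N\sum_{n<N}
\bigl\langle\phi^\mu_{yU_1\cdots U_n},\phi^\nu_{yU_1\cdots U_n}\bigr\rangle
\end{equation}
whenever the limit exists almost surely.
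\end{defn}

In~\cite{C18} a further limit $\epsilon\to0$ is taken along jointly
$\epsilon$-synchronizing words $y=x_\epsilon$, that is, words which determine
the states of both models with probability at least $1-\epsilon$. Every value
of Eq.~\eqref{eqip} computed below is the same for all $y$. So neither that
limit nor the choice of those words matters.

The operations of~\cite{C18} apply $\oplus$ and $\odot$ to the symbolic
derivatives that follow a synchronizing prefix. We impose the same rule
asymptotically, along a random string. Proposition~\ref{propsync} confirms
that the two versions agree on synchronizable automata.

\begin{defn}[Sums \& Scalar Multiples]\label{defops}
A process $\rho\in\Sp$ is a \emph{sum} of $\mu$ and $\nu$ if
$[F^\rho-F^\mu-F^\nu]=0$. It is an \emph{$\alpha$-multiple} of $\mu$ if
$[F^\rho-\alpha F^\mu]=0$. We write $\mu\sim\nu$ if $d(\mu,\nu)=0$.
\end{defn}

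\begin{thm}[Hilbert Space of Tame Processes]\label{thmmain}
\begin{enumerate}
\item For $\mu,\nu\in\Tm$ and every word $y$, the limit in Eq.~\eqref{eqip}
exists almost surely and equals $\int f_\mu\cdot f_\nu\,dP$.
\item Sums and scalar multiples of tame processes exist, are tame, and are
well defined on $\Tm/{\sim}$. With these operations and Eq.~\eqref{eqip},
$\Tm/{\sim}$ is a real Hilbert space, and $\mu\mapsto f_\mu$ is a linear
isometry onto $\LL$.
\item $\Tm$ is the $d$-closure of the Markov processes in $\Sp$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(1) Write $F^\mu_n=f_\mu+A_n$ and $F^\nu_n=f_\nu+B_n$, where $[A]=[B]=0$.
Expand the average
\[
\frac1N\sum_{n<N}\bigl\langle\phi^\mu_{\omega_0\cdots\omega_{n-1}},
\phi^\nu_{\omega_0\cdots\omega_{n-1}}\bigr\rangle
=\frac1N\sum_{n<N}(F^\mu_n\cdot F^\nu_n)(T^n\omega)
\]
into four terms. The three that involve $A$ or $B$ tend to zero almost
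surely, by the Cauchy--Schwarz inequality. The fourth tends to
$\int f_\mu\cdot f_\nu\,dP$, by Birkhoff's theorem. Now condition on the event
that $\omega_0\omega_1\cdots$ begins with $y$. This event has positive
probability, and the later symbols remain independent and uniform. Dropping
finitely many terms gives Eq.~\eqref{eqip}.

(2) By Eq.~\eqref{eqiso}, $\mu\mapsto f_\mu$ is a well defined injection on
$\Tm/{\sim}$. By Proposition~\ref{propreal}, it maps onto $\LL$. By the
triangle inequality, the sums of $\mu$ and $\nu$ are exactly the tame
processes with profile $f_\mu+f_\nu$, and the $\alpha$-multiples of $\mu$ are
exactly those with profile $\alpha f_\mu$. Together with (1), this shows that
the bijection carries both operations and Eq.~\eqref{eqip} to the operations
and inner product of $\LL$. All the Hilbert space axioms follow, including
completeness.

(3) Markov processes are dense in $\Tm$, by Eq.~\eqref{eqiso} and the density
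of local functions. Conversely, suppose $d(\mu,\nu_k)\to0$ with $\mu\in\Sp$
and each $\nu_k$ Markov. Then $f_{\nu_k}$ is a Cauchy sequence in $\LL$. Its
limit $f$ satisfies $[F^\mu-f]\le d(\mu,\nu_k)+\|f_{\nu_k}-f\|\to0$.
\end{IEEEproof}

It remains to compare this space with the finite state models.

\begin{defn}[Automata]
An \emph{automaton} has a finite state set $Q$, a strongly connected
transition map $\delta:Q\times\Sigma\to Q$, and rows $\pi(q)\in\Pp$. In state
$q$ it emits $\sigma$ with probability $\pi(q)_\sigma$ and moves to
$\delta(q,\sigma)$. Started from its stationary law, it generates a process
in $\Sp$. It is \emph{synchronizable} if some \emph{reset word} sends all
states to the same state.
\end{defn}

On automata, the scalar multiple of~\cite{C18} replaces each row $\pi(q)$ by
$\alpha\odot\pi(q)$. The sum runs two automata on the same symbols, gives the
pair $(q,q')$ the row $\pi(q)\oplus\pi'(q')$, and restricts to a minimal
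non-empty set of pairs closed under transitions.

\begin{prop}[Embedding of Synchronizable Automata]\label{propsync}
Processes generated by synchronizable automata are tame. For them, the
constructions just described give sums and multiples in the sense of
Definition~\ref{defops}. Two such processes with $\mu\sim\nu$ are equal.
\end{prop}
\begin{IEEEproof}
Almost every past contains a reset word, and so determines a current state
$q(\omega)$. Put $f(\omega)=\ell(\pi(q(\omega)))$. Then $F^\mu_n=f$ as soon as
the last $n$ symbols contain a reset word. The $F^\mu_n$ are uniformly
bounded, because each $\phi^\mu_x$ is a convex combination of the rows. By
Eq.~\eqref{eqbirk} and bounded convergence,
\[
[F^\mu-f]\le\bigl\|\sup\nolimits_{n\ge r}|F^\mu_n-f|\bigr\|
\longrightarrow0\qquad(r\to\infty).
\]
So $f_\mu=f$, and rescaling the rows by $\alpha$ gives the profile
$\alpha f_\mu$.

If $w,w'$ reset the automata of $\mu,\nu$, then $ww'$ resets their product.
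The pairs reachable from the resulting pair form the unique minimal closed
set. The automaton on this set is synchronizable, and by the formula for $f$
its profile is $f_\mu+f_\nu$.

Finally, suppose $f_\mu=f_\nu$. Evaluating on pasts that end in $ww'x$ gives
$\phi^\mu_{ww'x}=\phi^\nu_{ww'x}$ for every $x$. So $\mu$ and $\nu$ have the
same conditional law given the prefix $ww'$. By ergodicity, under this law the
frequency of any word $z$ tends almost surely both to $\mu(z)$ and to
$\nu(z)$. Hence $\mu=\nu$.
\end{IEEEproof}

\begin{rem}[Representatives]
Choose one process from each class, taking the one generated by a
synchronizable automaton when there is one. The result is an actual subset of
$\Sp$ that is a Hilbert space under Eq.~\eqref{eqip}. The synchronizable
automata form a dense subspace, since they include all Markov processes. This
subspace is not complete, since its profiles take only finitely many values.
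\end{rem}

\section{Examples}\label{secex}

Each example below refutes the statement for all of $\Sp$. The first two
concern Eq.~\eqref{eqip} alone, so no other choice of operations could repair
that statement.

\subsection{Non-zero Processes of Norm Zero}
Take $f=0$ in Proposition~\ref{propreal}. By Theorem~\ref{thmmain}(1),
infinitely many distinct $\mu\in\Sp$ satisfy $\langle\mu,\mu\rangle_y=0$ for
every $y$. An inner product space has only one vector of norm zero. This
example applies to every alphabet with $m\ge2$.

\subsection{A Process of Infinite Norm}
Let $\mu$ be the stationary binary renewal process in which the number $Z$ of
zeros between consecutive ones satisfies
\[
\Pr(Z>k\mid Z\ge k)=\bigl(1+e^{2^k}\bigr)^{-1}\qquad(k\ge0).
\]
The variable $Z$ has finite mean, and takes every value in $\{0,1,\dots\}$
with positive probability. Hence $\mu\in\Sp$. If $x$ ends in a one followed by
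exactly $k$ zeros, then $|\ell(\phi^\mu_x)|=2^k$. Along a uniformly random
string this happens with limiting frequency $2^{-k-1}$, almost surely. So for
all $y$ and $K$, the averages defining $\langle\mu,\mu\rangle_y$ have lower
limit at least $\sum_{k\le K}4^k2^{-k-1}$. Therefore
$\langle\mu,\mu\rangle_y=\infty$.

\subsection{A Non-zero Process Equal to Its Own Negative}
Consider the binary automaton with two states, which are exchanged by every
symbol, and with rows $(\frac13,\frac23)$ and $(\frac23,\frac13)$. It generates
a process $\mu\in\Sp$. It has no reset word, but $(01)^k$ is
$\epsilon$-synchronizing for large $k$. Multiplication by $-1$, as defined
in~\cite{C18}, exchanges the two rows, which only renames the states. Thus
$(-1)\odot\mu=\mu$. In a real vector space this would force $\mu$ to be the
zero vector, which is uniform noise.

However, each observed symbol multiplies the posterior odds of the two initial
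states by $2$ or by $\frac12$. After a word $x$ of odd length, one state
therefore has probability at least $\frac23$, and one symbol has probability
at least $\frac59$. Hence $|\ell(\phi^\mu_x)|\ge\ln\frac54$ for such $x$, while
$|\ell(\phi^\mu_x)|\le\ln2$ for all $x$. The distance from $\mu$ to uniform
noise is thus finite and positive. So the original construction cannot be
repaired just by removing the processes of infinite norm and identifying those
at distance zero.

\section{Summary, Conclusion \& Open Questions}

The formula of~\cite{C18} is not an inner product on all positive stationary
ergodic processes. It is a complete inner product on the closure of the Markov
processes, modulo distance zero. Every complete space of processes that has
this distance and contains the Markov processes must contain a representative
of each of our classes. The proof needs no causal states, minimal models or
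$\epsilon$-synchronization. Its only substantial step is
Proposition~\ref{propreal}, for which we know of no earlier source. We have
not determined whether a natural class larger than $\Tm$ also gives a Hilbert
space under the same formula.

\begin{thebibliography}{9}
\bibitem{AWR12} P.~Adenis, Y.~Wen, and A.~Ray, \emph{An inner product space on
irreducible and synchronizable probabilistic finite state automata}, Math.
Control Signals Systems, 23 (2012), pp.~281--310.
\bibitem{A86} J.~Aitchison, \emph{The Statistical Analysis of Compositional
Data}, Chapman and Hall, London, 1986.
\bibitem{B66} R.~H. Berk, \emph{Limiting behavior of posterior distributions
when the model is incorrect}, Ann. Math. Statist., 37 (1966), pp.~51--58.
\bibitem{C18} I.~Chattopadhyay, \emph{A Hilbert space of stationary ergodic
processes}, arXiv:1801.08256, 2018.
\bibitem{M40} P.~T. Maker, \emph{The ergodic theorem for a sequence of
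functions}, Duke Math. J., 6 (1940), pp.~27--30.
\bibitem{P61} K.~R. Parthasarathy, \emph{On the category of ergodic measures},
Illinois J. Math., 5 (1961), pp.~648--656.
\bibitem{WR12} Y.~Wen and A.~Ray, \emph{Vector space formulation of
probabilistic finite state automata}, J. Comput. System Sci., 78 (2012),
pp.~1127--1141.
\bibitem{WRCP11} Y.~Wen, A.~Ray, I.~Chattopadhyay, and S.~Phoha,
\emph{Modeling of symbolic systems: Part II}, in Proc. American Control
Conference, 2011.
\bibitem{WRP13} Y.~Wen, A.~Ray, and S.~Phoha, \emph{Hilbert space formulation
of symbolic systems for signal representation and analysis}, Signal
Processing, 93 (2013), pp.~2594--2611.
\end{thebibliography}
\end{document}
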